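\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\I}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Regret Analysis for Contextual First-Price Auctions\\ with Budgets under One-Sided Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu, Jiang, Wang and Zhou (2026) proved that a budget-constrained bidder can attain $\widetilde O(\sqrt T)$ regret in repeated first-price auctions when the competing bid depends linearly on a context and is seen only after a loss. We give a short proof of their theorem, for the same algorithm with the same tuning and under the same assumptions. The only result we quote is Hoeffding's inequality for independent variables. Two features of the algorithm make this possible. Its quantile estimator balances a monotone function, so two sign checks replace uniform concentration. Its bids during a phase do not depend on the noise of that phase, so the censored sample is conditionally independent. The budget is handled by weak duality, without constructing an optimal multiplier or a stationary benchmark policy. The resulting bound has a smaller problem-dependent factor and requires less of the horizon.
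\end{abstract}

\section{Introduction}

An advertiser in repeated first-price auctions has to learn how much its competitors bid while spreading a fixed budget over time. If the competing bid is disclosed only when the advertiser loses, its own bids determine which data it sees. If the competition also varies with the context of the impression, a regression problem must be solved from these censored data.

\citet{fu2026} designed an algorithm for this setting and proved that its regret over $T$ rounds is $\widetilde O(\sqrt T)$. Their proof rests on thirteen lemmas and an estimation theorem. It draws on the Vapnik--Chervonenkis (VC) inequality, the martingale inequalities of Freedman and Doob, the measurable maximum theorem and Danskin's theorem. We show that none of these five tools is needed. Our proof uses three short lemmas and an estimation theorem, all proved below.

\subsection{Problem formulation}

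The model and assumptions are those of \citet{fu2026}. The budget is $\rho T$, where $0<\rho\le\bar v$, and we put $\bar\lambda:=\bar v/\rho$. In round $t$ the bidder sees a context $x_t$ and a value $v_t=f(x_t)$, and bids $b_t\in[0,v_t]$. The highest competing bid is
\[
d_t=\alpha x_t+z_t ,
\]
where neither $\alpha$ nor the distribution function $G$ of the noise $z_t$ is known. If $b_t>d_t$, the bidder wins, pays $b_t$, earns $v_t-b_t$ and does not see $d_t$. Otherwise she pays and earns nothing, and sees $d_t$.

Let $\Pi_B$ be the set of nonanticipating, possibly randomized policies whose total payment is almost surely at most $\rho T$. With $R(\pi)$ the expected total reward of $\pi$, define
\[
\operatorname{Regret}(\pi):=\sup_{\pi'\in\Pi_B}R(\pi')-R(\pi).
\]
We write $(X,V,Z)$ for a generic copy of $(x_t,v_t,z_t)$, fix $p_0:=0.99$, and let $\zeta:=\inf\{z:G(z)\ge p_0\}$. Null events are ignored throughout.

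\begin{assumption}[Regularity of the noise]\label{a:noise}
$Z$ has a density that is at most $g_{\max}$ everywhere and at least $g_{\min}>0$ on $[\zeta-r_g,\zeta+r_g]$, for some $r_g>0$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a:bounded}
$X\in[0,\bar x]$, $V\in[0,\bar v]$, $Z\in[0,\bar z]$ and $\alpha\in[0,\bar\alpha]$, with known bounds. The contexts and the noise terms form two independent i.i.d.\ sequences.
\end{assumption}

\begin{assumption}[Local identifiability]\label{a:id}
$X$ is atomless, with median $m_X$. Put $J_1:=[0,m_X]$ and $J_2:=(m_X,\bar x]$, and let $Q_k(a)$ be the $p_0$-quantile of $Z+(\alpha-a)X$ given $X\in J_k$. There are $\kappa,r_{\mathrm{id}}>0$ such that $|Q_1(a)-Q_2(a)|\ge\kappa|a-\alpha|$ for $|a-\alpha|\le r_{\mathrm{id}}$.
\end{assumption}

\begin{assumption}[Visibility]\label{a:visible}
For some $\Delta_q>0$, we have $f(x)-\alpha x+\Delta_q\le\zeta$ on the support of $X$.
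\end{assumption}

\begin{assumption}[Effective-value margin]\label{a:margin}
For some $\gamma_q\in(0,1]$, we have $f(x)/(1+\bar\lambda)-\bar\alpha x\ge\gamma_qf(x)$ on the support of $X$.
\end{assumption}

\begin{assumption}[Value density]\label{a:value}
$V$ has a density $h_V$ with $0<\underline h_V\le h_V\le\overline h_V<\infty$ on $[0,\bar v]$.
\end{assumption}

Fu et al.\ also ask that the noise density be Lipschitz near $\zeta$, which we do not use. They state visibility as a tail bound and record the inequality in Assumption~\ref{a:visible} as its consequence.

\subsection{Main results and contributions}

Theorem~\ref{thm:main} below contains the main result of \citet[Theorem~2]{fu2026}, including its dependence on the problem parameters and its range of horizons. The proof departs from theirs in four places.

\begin{enumerate}
\item \textbf{Estimation by two sign checks.} The difference between the two residual quantiles increases with the candidate slope. It therefore suffices to find its sign at two fixed slopes, which takes five sums of i.i.d.\ bounded variables. This replaces the VC bound and the inversion of empirical distribution functions uniformly over the search interval.
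\item \textbf{Independence within a phase.} The multiplier is driven by estimated costs, so auction outcomes affect the bidding rule only from the next phase on. After conditioning, the estimate of $G$ is an average of a fixed number of independent indicators. This replaces Freedman's inequality and the union bound over sample counts.
\item \textbf{Counting by exchangeability.} Our lower bound on the number of informative rounds holds whether or not the confidence bounds do. A change of measure then reduces the count to a uniformly distributed rank.
\item \textbf{Weak duality at the current multiplier.} Following \citet{balseiro2020}, we compare each round with the dual function at the algorithm's own multiplier. This removes strong duality, measurable selection and the stationary benchmark. A second-moment bound controls early stopping.
\end{enumerate}

The one result we quote is the following \citep[Theorem~2]{hoeffding1963}. If $W_1,\dots,W_N$ are independent and $W_j$ lies in an interval of length $a_j$, then for every $L>0$,
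\begin{equation}\label{eq:hoeffding}
\Prob\Bigl(\bigl|\textstyle\sum_j(W_j-\E W_j)\bigr|>\sqrt{L\sum_ja_j^2}\Bigr)\le2e^{-2L}.
\end{equation}

\subsection{Related work}

\paragraph{Learning in first-price auctions.}
\citet{han2025} obtained $\widetilde O(\sqrt T)$ regret under one-sided feedback with i.i.d.\ competing bids and no budget. Monotone bid elimination, the choice of the smallest active bid, and the use of the order of i.i.d.\ values to count informative rounds go back to their work. \citet{wang2023} added a budget, and \citet{fu2026} added contextual competition. Both algorithms below are due to Fu et al. We also keep, and reprove, four elementary steps of their analysis: coverage of the initial interval, the bound on the multiplier, the comparison of effective values, and the elimination argument with its one-round consequence. We know of no other proof of their theorem. The later work of \citet{hu2026} concerns unknown values under full or binary feedback.

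\paragraph{Bidding with budgets.}
Lemma~\ref{lem:budget} adapts the analysis of dual descent by \citet{balseiro2020,balseiro2023} to approximate maximizers and estimated costs, and we claim no novelty for its method. \citet{wang2023} and \citet{wangjiang2026} give related dual analyses for first-price auctions without contexts.

\paragraph{Regression by grouped quantiles.}
Splitting a sample at the median covariate and balancing residual medians is the method of \citet{brown1951}. \citet{hogg1975} extended it to other quantiles, and \citet{kildea1981} studied its asymptotics. \citet{johnstone1985} exploit monotonicity in the slope for the closely related resistant line. Locating the zero of a monotone estimating function from its signs at two points is classical \citep{huber1964}, as is the insensitivity of quantiles to censoring below them \citep{powell1986}. Theorem~\ref{thm:estimation} combines these ideas into a finite-sample bound for the estimator at hand.

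\section{Quantile-based Estimation by Monotonicity}\label{sec:estimation}

Let $A$ be a fixed set of $\ell\ge2$ rounds. Algorithm~\ref{alg:quantile} estimates $\alpha$ from the feedback in these rounds.

\begin{algorithm}[htbp]
\caption{Quantile estimator \citep[Algorithm~1]{fu2026}}\label{alg:quantile}
\begin{enumerate}
\item \textbf{Input:} the feedback on $A$, a compact interval $\cA$, and a point $a_{\mathrm{ref}}\in\cA$.
\item Let $I_1$ be the $\lfloor\ell/2\rfloor$ rounds with the smallest contexts, and let $I_2:=A\setminus I_1$.
\item For a slope $a$, put $R_s(a):=d_s-ax_s$ if round $s$ was lost and $R_s(a):=-\infty$ if it was won. Let $\widehat Q_k(a)$ be the $\lceil p_0|I_k|\rceil$-th smallest of the $R_s(a)$, $s\in I_k$.
\item If $\widehat Q_1$ or $\widehat Q_2$ is $-\infty$, which does not depend on $a$, return $a_{\mathrm{ref}}$. Otherwise return the smallest minimizer of $|\Gamma|$ on $\cA$, where $\Gamma(a):=\widehat Q_1(a)-\widehat Q_2(a)$.
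\end{enumerate}
\end{algorithm}

\medskip\noindent\textbf{Key Property: Monotonicity.}
A steeper slope lowers the residuals of the upper group more than those of the lower group. This lets us locate the estimate without knowing $\Gamma$ on the whole search interval.

\begin{lemma}[Two signs suffice]\label{lem:signs}
Suppose that $\alpha\in\cA$, that both quantiles are finite, and that $\Gamma(\alpha-\beta)<0<\Gamma(\alpha+\beta)$ for some $\beta>0$. Then Algorithm~\ref{alg:quantile} returns a point within $\beta$ of $\alpha$.
\end{lemma}

\begin{proof}
As $X$ is atomless, $x^-:=\max_{s\in I_1}x_s$ is smaller than $x^+:=\min_{s\in I_2}x_s$. Raising $a$ by $u>0$ lowers $\widehat Q_1$ by at most $ux^-$ and $\widehat Q_2$ by at least $ux^+$. Hence $\Gamma$ is strictly increasing on $\mathbb R$. If $a\in\cA$ exceeds $\alpha+\beta$, then $\alpha+\beta\in\cA$ and $0<\Gamma(\alpha+\beta)<\Gamma(a)$, so $a$ does not minimize $|\Gamma|$. The case $a<\alpha-\beta$ is symmetric.
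\end{proof}

\noindent\textbf{Confidence Interval.}
Checking the two signs with \eqref{eq:hoeffding} gives the following bound, proved in Appendix~\ref{app:estimation}.

\begin{theorem}[Estimation error]\label{thm:estimation}
Let Assumptions~\ref{a:noise}--\ref{a:visible} hold, and fix $L\ge1$ and $\beta$ with
\[
\frac{12}{g_{\min}\kappa}\sqrt{\frac L\ell}\;\le\;\beta\;\le\;r_\star:=\min\Bigl\{r_{\mathrm{id}},\frac{r_g}{\bar x},\frac{\Delta_q}{\bar x}\Bigr\}.
\]
With probability at least $1-10e^{-2L}$, simultaneously for all bids $b_s\le v_s$ and all compact intervals $\cA\ni\alpha$, Algorithm~\ref{alg:quantile} returns a point within $\beta$ of $\alpha$.
\end{theorem}

\section{The Bidding Algorithm}\label{sec:algorithm}

We restate the algorithm of Fu et al.\ for $T\ge\max\{16,\bar\lambda^2\}$. Their theorem assumes this inequality, and their provisions for shorter horizons are then inactive. Their value grid and bid grid coincide, so we use a single grid.

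\paragraph{Discretization and phases.}
Set
\[
\delta:=T^{-2},\qquad \eta:=\frac1{\rho\sqrt T},\qquad H:=\lceil\sqrt T\rceil,\qquad h:=\frac{\bar v}H,\qquad \cG:=\{0,h,\dots,\bar v\}.
\]
Write $[q]$ for $q$ clipped to $[0,\bar v]$ and rounded down to $\cG$. The first $2H$ rounds are for exploration. With $\ell_i:=2^{i-1}H$, phase $i\ge1$ consists of the rounds up to $T$ in the blocks $A_i:=(2\ell_i,3\ell_i]$ and $U_i:=(3\ell_i,4\ell_i]$. Let $n$ be the number of nonempty phases. Only the last can be incomplete.

\paragraph{Initial exploration.}
The bidder bids zero in rounds $1,\dots,2H$ and so sees every $d_s$. Let $\mu$ be the mean of these contexts and $S_{xx}:=\sum_{s\le2H}(x_s-\mu)^2$, which is almost surely positive. Let $\widehat\alpha_0$ be the least-squares slope $S_{xx}^{-1}\sum_{s\le 2H}(x_s-\mu)d_s$, clipped to $[0,\bar\alpha]$. Let $\widehat G_0$ be the empirical distribution function of the residuals $d_s-\widehat\alpha_0x_s$, and put
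\[
r_0:=\min\Bigl\{\bar\alpha,\;\bar z\sqrt{\frac{\log(8/\delta)}{2S_{xx}}}\Bigr\},\qquad
\beta_0:=2r_0,\qquad
\cA_0:=[\widehat\alpha_0-r_0,\widehat\alpha_0+r_0]\cap[0,\bar\alpha].
\]

\paragraph{Estimators and confidence radii.}
For $1\le i<n$ and $u\in\cG$, define
\begin{equation}\label{eq:Ghat}
S_i(u):=\{s\in U_i:b_s-\widehat\alpha_{i-1}x_s\le u\},\qquad
\widehat G_i(u):=\frac{\sum_{s\in S_i(u)}\I\{d_s-\widehat\alpha_{i-1}x_s\le u\}}{|S_i(u)|\vee1}.
\end{equation}
The indicators are observable, since a won round in $S_i(u)$ contributes $1$. Put
\[
C_\alpha:=\frac{8192}{g_{\min}\kappa},\qquad
L_i:=\log\frac{4n\ell_i}\delta,\qquad
\theta_i:=C_\alpha\sqrt{\frac{L_i}{\ell_i}},\qquad
\beta_i:=\min\{\beta_0,\theta_i\},
\]
and $L_T:=\log(8T^2(H+1)^2/\delta)$, so that $1\le L_i\le L_T\le7\log T$. For each $q\in\cG$ the algorithm keeps a set $\cB_i(q)\subseteq\cG$ of active shifted bids, starting from $\cB_0(q):=\cG$. With $N_i(q):=\min_{u\in\cB_{i-1}(q)}|S_i(u)|$, the confidence radius is
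\begin{equation}\label{eq:radius}
\omega_i(q):=\min\{2\bar v,64w_i(q)\},\qquad
w_i(q):=\bar v\sqrt{\frac{L_T}{N_i(q)\vee1}}+(1+\bar vg_{\max})\bar x(\beta_{i-1}+\beta_i).
\end{equation}

\begin{algorithm}[htbp]
\caption{Bidding algorithm \citep[Algorithm~2]{fu2026}}\label{alg:bid}
\begin{enumerate}
\item \textbf{Exploration.} For $t\le2H$, set $b_t=\widehat c_t=\lambda_t=0$. Then compute $\widehat\alpha_0$, $\widehat G_0$, $\cA_0$, and set $\lambda_{2H+1}=0$.
\item \textbf{Round $t$ of phase $i$.} Let $q_t:=v_t/(1+\lambda_t)-\widehat\alpha_{i-1}x_t$ and $u_t:=\min\cB_{i-1}([q_t])$. If $u_t\le q_t$, bid $b_t:=u_t+\widehat\alpha_{i-1}x_t$ and set $\widehat c_t:=b_t\widehat G_{i-1}(u_t)$. Otherwise set $b_t=\widehat c_t=0$. Update
\begin{equation}\label{eq:dual}
\lambda_{t+1}:=\max\{0,\lambda_t+\eta(\widehat c_t-\rho)\}.
\end{equation}
If the remaining budget is now below $\bar v$, stop and bid zero in all later rounds.
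\item \textbf{End of phase $i<n$.} Obtain $\widehat\alpha_i$ from Algorithm~\ref{alg:quantile} on $A_i$, with $\cA=\cA_0$ and $a_{\mathrm{ref}}=\widehat\alpha_0$. Then, for $q\in\cG$ in increasing order:
\begin{enumerate}
\item keep those $u\in\cB_{i-1}(q)$ for which $(q-u)\widehat G_i(u)$ is within $2\omega_i(q)$ of its maximum over $\cB_{i-1}(q)$;
\item let $\cB_i(q)$ consist of the kept bids that are at least the threshold $\max_{q'<q}\min\cB_i(q')$, taken as $0$ for $q=0$. If there are none, let $\cB_i(q)$ consist of the threshold alone.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\paragraph{Action selection and filtering.}
Fu et al.\ phrase Step~2 of Algorithm~\ref{alg:bid} as choosing the smallest active $u$ with $0\le u+\widehat\alpha_{i-1}x_t\le v_t/(1+\lambda_t)$. This is the same rule, because the left inequality always holds and the right one says $u\le q_t$.

As they do, we analyze the \emph{unstopped run}, in which the stopping rule is deleted. From now on all symbols refer to this run. It agrees with the actual run through the round $\tau$ in which the latter stops, with $\tau:=T$ if it never does.

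\begin{lemma}[Pathwise properties]\label{lem:path}
Under Assumptions~\ref{a:bounded} and~\ref{a:margin}, the unstopped run has the following properties.
\begin{enumerate}
\item[(a)] $0\le\lambda_t\le\bar\lambda$ for all $t\le T+1$, and $\gamma_qv_t\le q_t\le v_t$ for $2H<t\le T$.
\item[(b)] If $i\ge1$ and $t$ is in phase $i+1$, then $N_i([q_t])\ge\#\{s\in U_i:v_s\le\gamma_qv_t\}$.
\item[(c)] The bids of phase $i$ are determined by the contexts and the noise before phase $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We always have $0\le\widehat c_t\le b_t\le v_t/(1+\lambda_t)$. If $\lambda_t\ge\bar\lambda-1$, then $\widehat c_t\le\rho$ and the multiplier does not increase. Otherwise it increases by at most $\eta\bar v\le1$. So $\lambda_t\le\bar\lambda$ by induction. The bounds on $q_t$ follow from $\widehat\alpha_{i-1}\in[0,\bar\alpha]$ and Assumption~\ref{a:margin}.

(b) By construction, $\min\cB_{i-1}(q)$ is nondecreasing in $q$. If $s\in U_i$ and $v_s\le\gamma_qv_t$, then $q_s\le q_t$ by (a). In both cases of Step~2, this gives $b_s-\widehat\alpha_{i-1}x_s\le u_s\le\min\cB_{i-1}([q_t])$. Thus $s\in S_i(u)$ for every $u\in\cB_{i-1}([q_t])$.

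(c) The objects $\widehat\alpha_{i-1}$, $\widehat G_{i-1}$, $\cB_{i-1}$ and the first multiplier of the phase are fixed before it begins. Given them, Step~2 computes $b_t$ and $\lambda_{t+1}$ from $x_t$ and $\lambda_t$ alone.
\end{proof}

\section{Regret Analysis}\label{sec:regret}

We first reduce the regret to a sum of one-round errors, and then show that the error in round $t$ has expectation $O(\sqrt{\log T/t})$. Define
\[
\varphi(q,u):=(q-u)G(u),\qquad \Phi(q):=\sup_{u\in\mathbb R}\varphi(q,u).
\]
Since $G(u)=0$ for $u\le0$, we have $0\le\Phi(q)\le q\vee0$. As a supremum of affine functions with slopes in $[0,1]$, $\Phi$ is $1$-Lipschitz. Let $y_t:=v_t/(1+\lambda_t)$, and let $c_t:=b_tG(b_t-\alpha x_t)$ be the expected payment at the bid $b_t$. The error of round $t$ is
\begin{equation}\label{eq:error}
\varepsilon_t:=\bigl[\Phi(y_t-\alpha x_t)-(y_t-b_t)G(b_t-\alpha x_t)\bigr]+|c_t-\widehat c_t|.
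\end{equation}
The bracket is the suboptimality of $b_t$ for an unconstrained bidder with value $y_t$. Both terms lie in $[0,\bar v]$, because $0\le\widehat c_t\le b_t\le y_t\le\bar v$. The following lemma is proved in Appendix~\ref{app:budget}.

\begin{lemma}[Budget control]\label{lem:budget}
The policy $\pi$ of Algorithm~\ref{alg:bid} belongs to $\Pi_B$, and
\[
\operatorname{Regret}(\pi)\le(1+2\bar\lambda)\sum_{t=1}^T\E\varepsilon_t+3\bar\lambda\bar v\sqrt T .
\]
\end{lemma}

To state the main result, put $\sigma_X^2:=\operatorname{Var}(X)>0$, $\kappa_V:=\gamma_q\underline h_V/\overline h_V\le1$, and
\[
\cC:=\frac{\bar v}{\sqrt{\kappa_V}}+(1+\bar vg_{\max})\bar xC_\alpha,\qquad
\overline\beta:=\frac{2\bar z}{\sigma_X}\sqrt{\frac{\log(8/\delta)}{2H}}.
\]

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{a:noise}--\ref{a:value} hold, and let
\begin{equation}\label{eq:horizon}
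T\ge\max\{16,(\bar v/\rho)^2\},\qquad H\ge(\bar x/\sigma_X)^4\log T,\qquad \overline\beta\le r_\star ,
\end{equation}
as is the case for all large $T$. Then, with the universal constant $C=22000$, Algorithm~\ref{alg:bid} satisfies
\[
\operatorname{Regret}(\pi)\le C\Bigl(1+\frac{\bar v}\rho\Bigr)\,\cC\sqrt{T\log T}.
\]
\end{theorem}

This implies Theorem~2 of \citet{fu2026}. Their bound has $\sqrt T\log T$ in place of $\sqrt{T\log T}$, although the smaller power of the logarithm is implicit in their estimates. In place of $\cC$ it has the larger factor $\cC_{\mathrm{stat}}=\cC+(1+\bar vg_{\max})(\bar v+2\bar x\bar z/\sigma_X)$. With $\epsilon:=1024\sqrt{\log(8T^4)/H}$, their horizon conditions read
\begin{gather*}
T\ge\max\{16,(\bar v/\rho)^2\},\qquad 2H\ge18(\bar x/\sigma_X)^4\log(16T^2),\qquad \overline\beta\le r_{\mathrm{id}},\\
2\bar x\overline\beta+8\epsilon/g_{\min}\le\min\{\Delta_q,r_g\},\qquad \epsilon\le(1-p_0)/4 .
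\end{gather*}
The first four imply \eqref{eq:horizon}, and the fifth is not needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound $\sum_t\E\varepsilon_t$ in four steps.

\medskip\noindent\textbf{Estimation.}
Let $\cE$ be the event that
\begin{align}
|\widehat\alpha_i-\alpha|&\le\beta_i &&(0\le i<n),\label{eq:goodalpha}\\
|\widehat G_i(u)-G(u)|&\le\sqrt{\frac{L_T}{|S_i(u)|\vee1}}+g_{\max}\bar x\,|\widehat\alpha_{i-1}-\alpha| &&(1\le i<n,\ u\in\cG).\label{eq:goodG}
\end{align}
We show that $\Prob(\cE^c)\le5\delta$.

The error of the least-squares slope is $S_{xx}^{-1}\sum_{s\le2H}(x_s-\mu)(z_s-\E Z)$, and clipping does not increase it. Given the contexts, \eqref{eq:hoeffding} with $L=\frac12\log(8/\delta)$ shows that $\alpha\in\cA_0$ except with probability $\delta/4$. In that case every $\widehat\alpha_i$ is within $\beta_0$ of $\alpha$, since it lies in $\cA_0$.

Next, $S_{xx}\ge\sum_{j=1}^H\frac12(x_{2j}-x_{2j-1})^2$, a sum of independent terms in $[0,\bar x^2/2]$ with mean $\sigma_X^2$. By \eqref{eq:hoeffding} with $L=\log T$ and by \eqref{eq:horizon}, except with probability $2\delta$ we have $S_{xx}\ge H\sigma_X^2/2$, and hence $\beta_0\le2\overline\beta$. So $\beta_i=\beta_0$ whenever $\theta_i>2\overline\beta$. For each $i$ in the deterministic set $\{i:\theta_i\le2\overline\beta\}$, apply Theorem~\ref{thm:estimation} to $A_i$ with $L=L_i$ and $\beta=\theta_i/2\le r_\star$. These applications fail with total probability at most $\sum_i10e^{-2L_i}\le\delta$. This gives \eqref{eq:goodalpha}.

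For \eqref{eq:goodG}, condition on all contexts and on the noise before phase $i$. By Lemma~\ref{lem:path}(c), the set $S_i(u)$ is now fixed. The indicators in \eqref{eq:Ghat} are independent, and their means $G(u+(\widehat\alpha_{i-1}-\alpha)x_s)$ are within $g_{\max}\bar x|\widehat\alpha_{i-1}-\alpha|$ of $G(u)$. So \eqref{eq:hoeffding} gives \eqref{eq:goodG} except with probability $2e^{-2L_T}$, the case $S_i(u)=\varnothing$ being trivial. The at most $T(H+1)$ pairs $(i,u)$ contribute at most $\delta$ in total.

\medskip\noindent\textbf{Oracle retention and the one-round error.}
For $q\in\cG$, let $u^\star(q)$ be the smallest maximizer of $\varphi(q,\cdot)$ on $\cG$. Outside $[0,q]$ we have $\varphi(q,u)\le0=\varphi(q,0)$. Inside, rounding $u$ up to $\cG$ loses at most $h$. Hence
\[
u^\star(q)\le q,\qquad \Phi(q)\le\varphi(q,u^\star(q))+h .
\]
Moreover $u^\star$ is nondecreasing, because for $q'>q$ and any grid point $u<u^\star(q)$,
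\[
\varphi(q',u^\star(q))-\varphi(q',u)=\varphi(q,u^\star(q))-\varphi(q,u)+(q'-q)\bigl(G(u^\star(q))-G(u)\bigr)>0 .
\]

Work on $\cE$. We show by induction on $i$, and for each $i$ on $q$, that $u^\star(q)\in\cB_i(q)$. For $u\in\cB_{i-1}(q)$, the score $(q-u)\widehat G_i(u)$ is within $\min\{\bar v,w_i(q)\}\le\omega_i(q)$ of $\varphi(q,u)$. So Step~3(a) keeps $u^\star(q)$, and every kept bid $u$ satisfies
\begin{equation}\label{eq:kept}
\Phi(q)\le\varphi(q,u)+4\omega_i(q)+h .
\end{equation}
The threshold in Step~3(b) is at most $u^\star(q)$, since $\min\cB_i(q')\le u^\star(q')\le u^\star(q)$ for $q'<q$. Thus $\cB_i(q)$ contains $u^\star(q)$ and consists of kept bids.

Now let $t$ be in phase $i+1$ with $i\ge1$. Write $q=[q_t]$, $u=u_t$ and $e_t=(\widehat\alpha_i-\alpha)x_t$, so that $|e_t|\le\bar x\beta_i$. By Lemma~\ref{lem:path}(a), $q_t\in[0,\bar v]$, and so $u\le u^\star(q)\le q\le q_t\le q+h$. The algorithm therefore bids $b_t=u+\widehat\alpha_ix_t$, and
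\[
\varepsilon_t=\bigl[\Phi(q_t+e_t)-(q_t-u)G(u+e_t)\bigr]+b_t\,|G(u+e_t)-\widehat G_i(u)| .
\]
The last term is at most $w_i(q)$ by \eqref{eq:goodalpha} and \eqref{eq:goodG}. In the bracket,
\[
\Phi(q_t+e_t)\le\Phi(q)+h+|e_t|,\qquad (q_t-u)G(u+e_t)\ge\varphi(q,u)-\bar vg_{\max}|e_t| .
\]
By \eqref{eq:kept} and \eqref{eq:radius}, the bracket is at most $4\omega_i(q)+w_i(q)+2h$. Therefore
\begin{equation}\label{eq:oneround}
\varepsilon_t\le258\,w_i([q_t])+2h\qquad\text{on }\cE .
\end{equation}

\medskip\noindent\textbf{Informative observations.}
For the same $t$, let $K_t:=1+\#\{s\in U_i:v_s\le\gamma_qv_t\}$. With $v_t$ in place of $\gamma_qv_t$, this would be the rank of $v_t$ among $\ell_i+1$ i.i.d.\ values, which is uniform on $\{1,\dots,\ell_i+1\}$. The variable $\gamma_qv_t$ is independent of the $v_s$, and its density on $[0,\bar v]$ is at most $\overline h_V/\gamma_q\le h_V/\kappa_V$. Hence $\Prob(K_t\le k)\le k/(\kappa_V\ell_i)$ for all real $k>0$. Lemma~\ref{lem:path}(b) gives $N_i([q_t])\vee1\ge K_t/2$, so
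\begin{equation}\label{eq:count}
\E\frac1{\sqrt{N_i([q_t])\vee1}}
\le\int_0^\infty\Prob\Bigl(K_t\le\frac2{y^2}\Bigr)\,dy
\le\int_0^\infty\min\Bigl\{1,\frac2{\kappa_V\ell_iy^2}\Bigr\}\,dy
=\sqrt{\frac8{\kappa_V\ell_i}} .
\end{equation}

\medskip\noindent\textbf{Summation.}
A round $t>8H$ lies in a phase $i+1$ with $i\ge2$, and $t\le8\ell_i=16\ell_{i-1}$. So $\beta_{i-1}+\beta_i\le8C_\alpha\sqrt{L_T/t}$, and \eqref{eq:count} gives $\E\,w_i([q_t])\le8\,\cC\sqrt{L_T/t}$. Use \eqref{eq:oneround} for these rounds on $\cE$, and $\varepsilon_t\le2\bar v$ in all other cases:
\[
\sum_{t=1}^T\E\varepsilon_t\le16\bar vH+10\bar v\delta T+2hT+2064\,\cC\sum_{t=1}^T\sqrt{\frac{L_T}t}\le4151\,\cC\sqrt{TL_T}.
\]
The last step uses $H\le\frac54\sqrt T$ and $\bar v\le\cC$. Since $L_T\le7\log T$, Lemma~\ref{lem:budget} completes the proof.
\end{proof}

\section{Conclusion}

The regret theorem of \citet{fu2026} follows from Hoeffding's inequality, weak duality and elementary order arguments. Monotonicity reduces the censored regression problem to two fixed slopes. The use of estimated costs in the dual update makes the data of each phase conditionally independent.

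\medskip\noindent\textbf{Limitations and Extensions.}
Lemma~\ref{lem:signs} relies on the order of the real line, so our proof does not cover the separate multi-dimensional proposition of Fu et al. The numerical constants are large because we kept their tuning, and we have not tried to reduce them. The value $p_0=0.99$ plays no role, and the proof applies to any $p_0\in(0,1)$ for which the assumptions hold.

\appendix

\section{Proof for Section~\ref{sec:estimation}}\label{app:estimation}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
For each $\theta\in\{-\beta,\beta\}$ we find a deterministic level that separates the two empirical quantiles at the slope $\alpha+\theta$.

On $\{X\in J_1\}$, the residual $Z-\theta X$ lies between $Z$ and $Z-\theta m_X$. On $\{X\in J_2\}$, it lies between $Z-\theta m_X$ and $Z-\theta\bar x$. As $Z$ is independent of $X$, we can write $Q_k(\alpha+\theta)=\zeta-\theta\xi_k$ with $0\le\xi_1\le m_X\le\xi_2\le\bar x$. Assumption~\ref{a:id} gives $\xi_2-\xi_1\ge\kappa$. Our level is $\zeta-\theta\xi$, where $\xi:=(\xi_1+\xi_2)/2$. Put
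\[
\psi_s:=\I\{z_s\le\zeta+\theta(x_s-\xi)\}-p_0 .
\]
The indicator here equals $\I\{R_s(\alpha+\theta)\le\zeta-\theta\xi\}$, whatever the bid. After a loss this is immediate. After a win both indicators are $1$, because $z_s<f(x_s)-\alpha x_s\le\zeta-\Delta_q\le\zeta-\beta\bar x$. Consequently,
\begin{equation}\label{eq:level}
\widehat Q_k(\alpha+\theta)\le\zeta-\theta\xi\quad\Longleftrightarrow\quad\sum_{s\in I_k}\psi_s\ge0 .
\end{equation}

The residual has a continuous conditional law, so $p_0=\E[G(\zeta+\theta(X-\xi_k))\mid X\in J_k]$. Hence
\[
\E\bigl[\psi_s\I\{x_s\in J_k\}\bigr]=\tfrac12\,\E\bigl[G(\zeta+\theta(X-\xi))-G(\zeta+\theta(X-\xi_k))\bigm|X\in J_k\bigr].
\]
The two arguments of $G$ are within $\beta\bar x\le r_g$ of $\zeta$ and differ by $\theta(\xi_k-\xi)$. So this mean has the sign of $(-1)^k\theta$, and its absolute value is at least $g_{\min}\beta\kappa/4\ge3\sqrt{L/\ell}$.

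Apply \eqref{eq:hoeffding} to $\sum_{s\in A}\I\{x_s\in J_1\}$ and to the four sums $\sum_{s\in A}\psi_s\I\{x_s\in J_k\}$, one for each $k$ and $\theta$. Every summand ranges over an interval of length $1$. With probability at least $1-10e^{-2L}$, all five sums are therefore within $\sqrt{\ell L}$ of their means. Each of the four then has the sign of $(-1)^k\theta$ and absolute value at least $2\sqrt{\ell L}$.

Both $I_1$ and $\{s\in A:x_s\in J_1\}$ are initial segments of $A$ in the order of the contexts. They thus differ in at most $\sqrt{\ell L}+\frac12<2\sqrt{\ell L}$ elements, and so do their complements. Since $|\psi_s|\le1$, the sum $\sum_{s\in I_k}\psi_s$ also has the sign of $(-1)^k\theta$. By \eqref{eq:level},
\[
\widehat Q_1(\alpha+\beta)>\widehat Q_2(\alpha+\beta)\qquad\text{and}\qquad\widehat Q_2(\alpha-\beta)>\widehat Q_1(\alpha-\beta).
\]
In particular neither quantile is $-\infty$, and Lemma~\ref{lem:signs} applies.
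\end{proof}

\section{Proof for Section~\ref{sec:regret}}\label{app:budget}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The algorithm starts with budget $\rho T\ge\bar v$ and places a positive bid only while at least $\bar v$ remains, so $\pi\in\Pi_B$. Let $\mathrm{OPT}:=\sup_{\pi'\in\Pi_B}R(\pi')$ and $\Sigma:=\sum_{t\le T}\varepsilon_t$.

\medskip\noindent\textbf{Reward of the unstopped run.}
For $\lambda\ge0$ put $D(\lambda):=\lambda\rho+(1+\lambda)\,\E\,\Phi\bigl(V/(1+\lambda)-\alpha X\bigr)$. A policy $\pi'\in\Pi_B$ with bids $b_t'$ spends at most $\rho T$, and $z_t$ is independent of $(x_t,b_t')$. Hence
\[
R(\pi')\le\lambda\rho T+\sum_{t=1}^T\E\bigl[(v_t-(1+\lambda)b_t')\,G(b_t'-\alpha x_t)\bigr]\le TD(\lambda).
\]
Thus $D(\lambda)\ge\mathrm{OPT}/T$ for every $\lambda\ge0$.

Let $r_t:=(v_t-b_t)G(b_t-\alpha x_t)$ for $t\ge1$. Since $r_t=(1+\lambda_t)(y_t-b_t)G(b_t-\alpha x_t)+\lambda_tc_t$, definition \eqref{eq:error} and Lemma~\ref{lem:path}(a) give
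\[
r_t\ge(1+\lambda_t)\Phi(y_t-\alpha x_t)+\lambda_t\widehat c_t-(1+\bar\lambda)\varepsilon_t .
\]
The multiplier $\lambda_t$ is independent of $x_t$, so the first term on the right has mean $\E[D(\lambda_t)-\lambda_t\rho]$. The update \eqref{eq:dual} also holds during exploration. Squaring it gives $\lambda_{t+1}^2\le\lambda_t^2-2\eta\lambda_t(\rho-\widehat c_t)+\eta^2\bar v^2$. As $\lambda_1=0$, this telescopes to $\sum_t\lambda_t(\rho-\widehat c_t)\le\eta\bar v^2T/2=\bar\lambda\bar v\sqrt T/2$. Therefore
\begin{equation}\label{eq:unstopped}
\sum_{t=1}^T\E r_t\ge\mathrm{OPT}-\tfrac12\bar\lambda\bar v\sqrt T-(1+\bar\lambda)\E\Sigma .
\end{equation}

\medskip\noindent\textbf{Loss from stopping.}
Let $P_t:=b_t\I\{b_t>d_t\}$ and $M:=\sum_{t=1}^T\I\{t\le\tau\}(P_t-c_t)$. The event $\{t\le\tau\}$ is decided before round $t$, so each summand has mean zero given the earlier rounds and $x_t$. The summands are thus orthogonal, and $\E|M|\le(\E M^2)^{1/2}\le\bar v\sqrt T$. By \eqref{eq:dual}, $\sum_{t\le\tau}(\widehat c_t-\rho)\le\lambda_{\tau+1}/\eta\le\bar v\sqrt T$. If $\tau<T$, then
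\[
\rho T-\bar v<\sum_{t\le\tau}P_t\le|M|+\Sigma+\rho\tau+\bar v\sqrt T .
\]
So in all cases $\rho(T-\tau)\le\bar v+\bar v\sqrt T+|M|+\Sigma$. Each round after $\tau$ forfeits a reward of at most $\bar v$, and hence
\[
\sum_{t=1}^T\E r_t-R(\pi)\le\bar v\,\E[T-\tau]\le\bar\lambda\bigl(\bar v+2\bar v\sqrt T+\E\Sigma\bigr).
\]
Combining this with \eqref{eq:unstopped} and $1\le\sqrt T/2$ proves the lemma.
\end{proof}

\end{document}
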